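# Free and Deformed Decompression Bracket the Log-Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral decompression predicts the eigenvalues of a large matrix from those of a small principal submatrix. Two flows are available, free decompression (FD) and deformed decompression (DD). Each is derived from a symmetry that real data need not have. It has been unclear what the flows compute without that symmetry, and how to tell whether they apply. We address both questions. For Gram matrices of i.i.d. vectors with any square-integrable distribution, DD gives an upper bound on the regularized log-determinant, and a variational form of FD gives a lower bound. This bracket holds in every dimension and at every decompression ratio, and there are submatrix spectra for which every value in it occurs. It extends to all deterministic data matrices when the ratio used in DD is enlarged by a factor below two. The upper bound comes from a joint concavity property of the expected log-determinant. We also show that DD always bounds $\operatorname{tr} f$ from above exactly when $-f'$ is operator monotone. Finally, under boundedness assumptions, the error of each flow is within constant factors of a statistic of the submatrix. This gives necessary and sufficient conditions, checkable on the submatrix, for each flow to recover the whole spectrum.

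## 1 Introduction

Many covariance, kernel and curvature matrices are too large to form, yet their log-determinants and other spectral sums are needed for inference. Ameli, van der Heide, Hodgkinson and Mahoney proposed to sample a principal submatrix and evolve its spectrum to the full size. Their first method, FD [1, 2], is asymptotically exact for unitarily invariant matrices. Their second, DD [3], is asymptotically exact for the deformed Marchenko–Pastur model. They show in [3] that the two flows agree only on Marchenko–Pastur laws.

A user therefore has two predictions, which in general disagree and may both be wrong. The stability bounds in [1, 3] control how an initial error propagates along a flow. They do not measure the distance from the flow to the matrix. For generalized covariance matrices, [3] gives an approximation bound when the weights are nearly constant. It leaves open how to decide, without a model for the matrix, whether either flow applies.

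**Contributions.** We show that the two flows are extremal, so that they remain meaningful when their models fail. Specifically, we

- prove that FD and DD bracket the log-determinant for arbitrary i.i.d. data, with a finite-sample error per row that does not depend on the decompression ratio (Theorem 1 and Proposition 1);
- extend the bracket to every deterministic data matrix (Theorem 3);
- determine all smooth spectral sums for which the error of DD has a fixed sign, and show that the bracket is sharp (Theorem 4 and Proposition 2);
- bound the error of each flow above and below by a statistic of the submatrix, and deduce exact criteria for validity (Theorems 5 and 6, Corollaries 1 and 2).

Section 2 reviews earlier work. Section 3 presents the bracket, and Section 4 the error estimates. Section 5 gives two examples, and Section 6 discusses limitations. All proofs are in the appendices.

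## 2 Background and Related Work

Let $X\in\mathbb R^{p\times n}$ have rows $x_1,\dots,x_p$, with any normalization absorbed into the rows. The target matrix is $A=XX^\top$, and its *companion* is $X^\top X=\sum_i x_ix_i^\top$. We write $A_J$ for the principal submatrix on a set $J$, and $A_j$ for the Gram matrix of the first $j$ rows. The observed size is $k$, the *decompression ratio* is $\tau=p/k>1$, and $\theta=1/\tau$.

Let $\mu^{\boxplus\tau}$ denote the law whose R-transform is $\tau$ times that of $\mu$ [14, 7]. DD sends the companion spectral law $\mu$ of the submatrix to $\mu^{\boxplus\tau}$ [3]. The *free compression* $\nu^{[\theta]}$ is $\nu^{\boxplus\tau}$ dilated by $\theta$. FD inverts the map $\nu\mapsto\nu^{[\theta]}$, starting from the spectral law of the submatrix itself.

**Conditions for Validity.** The Marchenko–Pastur equation [13] holds when quadratic forms in the rows concentrate [6]. Yaskov [19] and Xie [18] prove converses when the limit law is also imposed on projections of the data. Sufficient conditions for coordinate sampling to act as free compression are given by Anderson and Farrell [4], Male [12] and Kunisky [11]. These results describe situations where a prediction is asymptotically exact. We study the sign and size of its error in general.

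**Connection with Earlier Techniques.** Arizmendi and Johnson [5] give variational formulas for logarithmic potentials of free convolutions and compressions, and compare classical and free convolution of scalar laws. Lemma 1 is a formula of this kind, and we claim no novelty for it. The lower half of the bracket is Jensen's inequality applied to a standard identity for expected determinants; see, for example, [9]. The upper half is our main new inequality. Concavity in the intensity of a Poisson sample was proved for matroid rank functions by Dughmi, Roughgarden and Yan [10], whereas we need concavity jointly with the regularizer. Concentration of submatrix spectra goes back to Chatterjee and Ledoux [8]. Our error estimates follow the resolvent along characteristics, a method used for Wigner matrices in [16].

## 3 The Decompression Bracket

For $z>0$, a positive semidefinite matrix $A$ and a law $\mu$ on $[0,\infty)$, let

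$$
L(A;z)=\log\det(I+A/z),\qquad L(\mu;z)=\int\log(1+x/z)\,d\mu(x),\qquad m_\mu(z)=\int\frac{d\mu(x)}{z+x}.
$$

A matrix and its companion have the same $L$. By analyticity, the values of $L(\mu;\cdot)$ on any interval determine $\mu$.

Write $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. For a function $\ell$, which stands for the log-determinant of the submatrix, define

$$
\mathrm{DD}_\tau[\ell](z)=\inf_{\zeta\ge z}\tau\big\{\ell(\zeta)+n\,\mathrm{kl}(\theta\|\theta z/\zeta)\big\},\qquad
\mathrm{FD}_\tau[\ell](z)=\sup_{0<\zeta<z}\big\{\ell(\zeta)-p\,\mathrm{kl}(\theta\|\zeta/z)\big\}.
$$

These one-dimensional problems compute the two flows.

**Lemma 1.** *Let $\mu$ and $\nu'$ be laws on $[0,\infty)$ with finite means.*

*(a) For all $z>0$, $\mathrm{DD}_\tau[nL(\mu;\cdot)](z)=nL(\mu^{\boxplus\tau};z)$. The minimizer is the unique $\zeta>0$ with $z=\tau\zeta-(\tau-1)/m_\mu(\zeta)$.*

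*(b) If $\nu=\nu'^{[\theta]}$, then $\mathrm{FD}_\tau[kL(\nu;\cdot)](z)\le pL(\nu';z)$. Equality holds for $z>(\tau-1)/m_\nu(0+)$, and the supremum is then attained where $z=\zeta+(\tau-1)/m_\nu(\zeta)$.*

Now let the rows be independent copies of a random vector $x$. The exact form of the bracket uses Poisson sample sizes. Put $\bar L_t(z)=\mathbb E\,L(A_N;z)$, where $N$ is an independent Poisson variable with mean $t$.

> **Theorem 1.** *Let $x\in\mathbb R^n$ have any distribution with $\mathbb E|x|^2<\infty$. For all $0<k<p$ and $z>0$,*
> $$\mathrm{FD}_\tau[\bar L_k](z)\ \le\ \bar L_p(z)\ \le\ \mathrm{DD}_\tau[\bar L_k](z).$$
> *For fixed $p$, the upper bound is nonincreasing in $k$.*

The coordinates of $x$ may be dependent, sparse or anisotropic, and no limit is taken. The upper bound is a consequence of the following property.

**Theorem 2 (Joint Concavity).** *Let $S(t)$ be the sum of a Poisson$(t)$ number of independent copies of a random positive semidefinite matrix $\Xi$ with $\mathbb E\operatorname{tr}\Xi<\infty$. Then*
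$$\Phi(t,Z)=\mathbb E\log\det(Z+S(t))$$
*is jointly concave in $t\ge0$ and $Z\succ0$.*

The values $\Phi(0,wI)=n\log w$ are known, and the submatrix supplies $\Phi(k,\zeta I)$. Linear extrapolation through two such points overestimates a concave function. By Lemma 1, DD is the best of these extrapolations. Since $\Xi$ may have any rank, the upper bound also applies to Fisher information and Gauss–Newton matrices, at fixed parameters, as the number of samples grows.

**A Single Submatrix.** The expectations in Theorem 1 can be replaced by one observation of fixed size.

**Proposition 1.** *Suppose $|x|^2\le R$. Fix $z_0>0$, $\alpha\in(0,1)$ and integers $0<k<p$, and put*
$$\varepsilon=k^{-1/2}\log(1+R/z_0)\big(2+\sqrt{2\log(2/\alpha)}\big).$$
*With probability at least $1-\alpha$, for all $z>z_0$,*
$$\mathrm{FD}_\tau[L(A_k;\cdot)](z)-p\varepsilon\ \le\ L(A_p;z)\ \le\ \mathrm{DD}_\tau[L(A_k;\cdot)](z)+p\varepsilon,$$
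*where the supremum in $\mathrm{FD}_\tau$ is restricted to $\zeta\ge z_0$.*

**Arbitrary Data Matrices.** For deterministic rows, DD can underestimate. If $X=I$, the predicted law has mean one and positive variance, so its log-determinant is too small. A bounded enlargement of the ratio repairs this for every matrix.

**Theorem 3.** *Let $X\in\mathbb R^{p\times n}$ be arbitrary. Let $J$ contain each index independently with probability $\theta=1/\tau$, and put $\ell(\zeta)=\mathbb E\,L(A_J;\zeta)$. For all $z>0$,*
$$\mathrm{FD}_\tau[\ell](z)\le L(A;z)\le \mathrm{DD}_{\tau_*}[\ell](z),\qquad \tau_*=\tau+\sqrt{\tau(\tau-1)}<2\tau .$$

Here $\mathrm{DD}_{\tau_*}$ is defined with $1/\tau_*$ in place of $\theta$.

**Other Spectral Sums.** To discuss limiting spectra we use the following setting.

**Assumption 1.** For each $n$ the rows are i.i.d., with $|x|^2\le B$ and $n\|\mathbb E xx^\top\|\le B$. As $n\to\infty$ with $k/n\to c>0$ and $p=\tau k$, the law of $|x|^2$ converges to $\nu_{\rm diag}$. The mean companion spectral laws at sizes $k$ and $p$ converge to $\mu_c$ and $\mu_{\tau c}$.

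Given the two bounds, these limits always exist along a subsequence. Theorem 1 and Lemma 1 yield

$$L(\mu_{\tau c};z)\le L(\mu_c^{\boxplus\tau};z)\qquad\text{for all }z>0. \tag{1}$$

**Theorem 4.** *Fix $\tau>1$ and $f\in C^2[0,\infty)$. The following are equivalent.*

*(a) $\int f\,d\mu_{\tau c}\le\int f\,d\mu_c^{\boxplus\tau}$ for every $c$ and every model satisfying Assumption 1 with compactly supported limits.*

*(b) $-f'$ is operator monotone on $(0,\infty)$.*

Taking limits of such functions shows that DD bounds from above the nuclear norm of $X$ and the entropy $-\operatorname{tr}A\log A$. It bounds $\operatorname{tr}A^r$ from below for $1<r\le2$. Its error for the trace of the resolvent takes both signs.

**The Bracket is Sharp.** Let $\mathrm{MP}_c$ be the Marchenko–Pastur law with mean one and ratio $c$.

**Proposition 2.** *Let $\nu=\mathrm{MP}_a\boxtimes\mathrm{MP}_c$ with $0<a\le1$ and $c=k/n$, and let $z>(\tau-1)/m_\nu(0+)$. Every number between $p^{-1}\mathrm{FD}_\tau[kL(\nu;\cdot)](z)$ and $p^{-1}\mathrm{DD}_\tau[kL(\nu;\cdot)](z)$ is the limit of $p^{-1}\mathbb E\,L(A_p;z)$ for a model with i.i.d. rows in which $A_k$ has limiting law $\nu$. FD is exact for one of these models and DD for another, and their target laws differ.*

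The limiting spectrum of the submatrix therefore cannot tell us which flow to use. The next section shows that its diagonal and its resolvent entries can.

## 4 The Error of Decompression

We write $a\asymp b$ when $C^{-1}b\le a\le Cb$.

### 4.1 Deformed Decompression

For $\zeta,w>0$, define the *residual*

$$\delta(\zeta,w)=k\,\mathbb E\log\Big(1+\frac{|x|^2}{w}\Big)+n\Big(\frac\zeta w-1-\log\frac\zeta w\Big)-\bar L_k(\zeta).$$

It involves only the diagonal and the eigenvalues of the submatrix. For bounded rows and fixed $\zeta,w$, one submatrix determines it up to $O(\sqrt k)$ with high probability.

> **Theorem 5.** *Let the rows be i.i.d., with $|x|^2\le Bz$ and $p\|\mathbb Exx^\top\|\le Bz$. Let $z\le w\le(1+B)z$ and $\zeta=\theta z+(1-\theta)w$. Then*
> $$\tau\big\{\bar L_k(\zeta)+n\,\mathrm{kl}(\theta\|\theta z/\zeta)\big\}-\bar L_p(z)\ \asymp\ \tau(\tau-1)\,\delta(\zeta,w)\ \asymp\ (1-\theta)\,\mathcal P(w),$$
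> *with constants depending only on $B$. Here, for an independent copy $x'$ of $x$,*
> $$\mathcal P(w)=\Big\|p\,\mathbb E\frac{xx^\top}{w+|x|^2}-\Big(1-\frac zw\Big)I\Big\|_F^2+\frac{p^2}{w^4}\,\mathbb E\langle x,x'\rangle^4 .$$
> *The minimizer in $\mathrm{DD}_\tau[\bar L_k](z)$ lies in this range. At that point the left side is the error of DD.*

The constants do not depend on $n$, $k$ or $\tau$. In the limit, the theorem gives a criterion for the whole spectrum.

**Corollary 1.** *Under Assumption 1, the following are equivalent.*

*(a) DD is exact: $\mu_{\tau c}=\mu_c^{\boxplus\tau}$.*

*(b) DD predicts the nuclear norm: $\int\sqrt x\,d\mu_{\tau c}=\int\sqrt x\,d\mu_c^{\boxplus\tau}$.*

*(c) The submatrix has the deformed Marchenko–Pastur law generated by its own diagonal. That is, $m=m_{\mu_c}$ satisfies*
$$\frac1{m(\zeta)}=\zeta+c\int\frac{\sigma\,d\nu_{\rm diag}(\sigma)}{1+\sigma m(\zeta)},\qquad\zeta>0.$$

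Condition (c) does not involve $\tau$, so exactness at one ratio implies exactness at all ratios.

### 4.2 Free Decompression

For FD we need no random model. For a Hermitian matrix $g$, put

$$\mathcal W(g)=\sum_i(g_{ii}-1)^2+\sum_{i\ne j}|g_{ij}|^4 .$$

As in Theorem 3, $J$ contains each index independently with probability $\theta$.

> **Theorem 6.** *Let $A$ be any positive semidefinite $p\times p$ matrix, real or complex, with $A_{ii}\le B$. Let $\zeta>0$, $\zeta\le w\le\zeta+B$ and $z=\zeta+(\tau-1)w$. Then*
> $$L(A;z)-\mathbb E\,L(A_J;\zeta)+p\,\mathrm{kl}(\theta\|\zeta/z)\ \asymp\ \mathbb E\,\mathcal W\big(w(\zeta I+A_J)^{-1}\big)\ \asymp\ \mathcal W\big(\tau w(zI+A)^{-1}\big),$$
> *with constants depending only on $\tau$ and $B/\zeta$. For $w=\theta p/\mathbb E\operatorname{tr}(\zeta I+A_J)^{-1}$, the left side is the error $L(A;z)-\mathrm{FD}_\tau[\mathbb E\,L(A_J;\cdot)](z)$.*

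The statistic in the middle has standard deviation $O(\sqrt{\theta p})$, so one submatrix is enough to evaluate it on the scale $p$.

**Corollary 2.** *Consider a sequence of such matrices, with $B$ fixed, whose spectral laws converge to $\nu'$. Suppose the mean spectral laws of $A_J$ converge to $\nu$. The following are equivalent.*

*(a) FD is exact: $\nu=\nu'^{[\theta]}$.*

*(b) $\mathbb E\,\mathcal W\big((\zeta I+A_J)^{-1}/m_\nu(\zeta)\big)=o(p)$ for every $\zeta>0$.*

*(c) $\mathcal W\big((zI+A)^{-1}/m_{\nu'}(z)\big)=o(p)$ for every $z>0$.*

Again one ratio decides all ratios. After a shift, the result covers all Hermitian matrices of bounded norm, including indefinite Hessians. Condition (b) supplies the test for the Nica–Speicher rule that [3] reports as missing.

## 5 Examples

**Generalized Covariance Matrices.** Take $x=(\sigma/n)^{1/2}D^{1/2}\xi$. Here $\xi$ has independent uniform signs, $\sigma\ge0$ is an independent bounded variable with a fixed law other than $\delta_0$, and $D\succeq0$ is diagonal and bounded with $\operatorname{tr}D=n$. This is the generalized covariance model of [3], where an $O(\sigma_D^2)$ approximation bound is proved in terms of the variance $\sigma_D^2$ of the entries of $D$.

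In this model $|x|^2=\sigma$, so the expectation in the first term of $\mathcal P(w)$ is a multiple of $D$. That term is at least $n\sigma_D^2\big(\frac pn\mathbb E\frac{\sigma}{w+\sigma}\big)^2$. By the intermediate value theorem, equality holds for some $w\in[z,(1+B)z]$. The second term is $O(1)$. For fixed $c,\tau,z$, DD therefore overestimates the log-determinant by $\Theta(n\sigma_D^2)+O(1)$.

**Tight Frames.** Let $A$ be an orthogonal projection with constant diagonal. Its resolvent is affine in $A$. By Corollary 2, its random principal submatrices follow the free compression (MANOVA) law if and only if $\sum_{i\ne j}|A_{ij}|^4=o(p)$. This holds whenever $\max_{i\ne j}|A_{ij}|\to0$. For deterministic frames, the incoherence condition in [11] asks for the rate $p^{-1/2+o(1)}$.

## 6 Conclusions

DD is the best linear extrapolation of a concave function, and FD is a bound from Jensen's inequality. Outside their models the two flows therefore err in opposite directions. Running both gives a certified interval for the log-determinant. Two statistics of the submatrix then give the order of the distance from the truth to each end.

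**Limitations.** The lower bound is valid for all $z$, but we identify it with the FD prediction only in the range of Lemma 1(b). For smaller $z$, FD relies on analytic continuation, and we make no claim about the sign of its error. The constants in Theorems 5 and 6 come from Grönwall's inequality and deteriorate as the regularization vanishes. Theorem 5 requires i.i.d. rows with bounded covariance. We do not know the best enlargement factor in Theorem 3, and we do not treat extreme eigenvalues.

## Appendix A. The Variational Form of the Flows

*Proof of Lemma 1.* (a) For $\zeta>\theta z$, put $w=(\zeta-\theta z)/(1-\theta)$. Then

$$\tau\,\mathrm{kl}(\theta\|\theta z/\zeta)=\tau\log\zeta-(\tau-1)\log w-\log z. \tag{2}$$

The function $\tau\{L(\mu;\zeta)+\mathrm{kl}(\theta\|\theta z/\zeta)\}$ therefore has $\zeta$-derivative $\tau(m_\mu(\zeta)-1/w)$. This has the sign of $H(\zeta)-z$, where $H(\zeta)=\tau\zeta-(\tau-1)/m_\mu(\zeta)$.

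The harmonic mean $1/m_\mu(\zeta)$ is concave in $\zeta$ and lies between $\zeta$ and $\zeta+\int x\,d\mu$. So $H$ is convex, $H(\zeta)\le\zeta$, and $H(\zeta)=\zeta+O(1)$. It follows that $H-z$ has a single zero $\zeta_*(z)\ge z$, and that $H'(\zeta_*)>0$. Thus $\zeta_*$ is analytic in $z$, and it is the minimizer over all $\zeta>\theta z$.

By the envelope theorem, the minimum has $z$-derivative $m_\mu(\zeta_*(z))-1/z$. The scaling of the R-transform says that $m_{\mu^{\boxplus\tau}}(H(\zeta))=m_\mu(\zeta)$ for large $\zeta$ [7]. The law $\mu^{\boxplus\tau}$ lives on $[0,\infty)$, because it is a dilated compression of a positive operator. By analyticity,

$$m_{\mu^{\boxplus\tau}}(z)=m_\mu(\zeta_*(z))\qquad\text{for all }z>0.$$

Hence the minimum and $L(\mu^{\boxplus\tau};z)$ have the same derivative. Both vanish as $z\to\infty$, so they are equal.

(b) By (a),

$$L(\nu;\zeta)=L(\nu'^{\boxplus\tau};\tau\zeta)=\min_{z>\zeta}\ \tau\{L(\nu';z)+\mathrm{kl}(\theta\|\zeta/z)\}. \tag{3}$$

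This gives the inequality. The minimizer is determined by $\tau\zeta=\tau z-(\tau-1)/m_{\nu'}(z)$, and there $m_{\nu'}(z)=\theta m_\nu(\zeta)$. So it equals $\zeta+(\tau-1)/m_\nu(\zeta)$, which sweeps the stated range as $\zeta$ runs over $(0,\infty)$. ∎

## Appendix B. Concavity and the Bracket

### B.1 Proof of Theorem 2

Let $F(Y)=\log\det Y$ and $D_\Xi F(Y)=F(Y+\Xi)-F(Y)$. For $Y\succ0$ and a symmetric matrix $H$, put

$$G=Y^{-1},\qquad \tilde H=G^{1/2}HG^{1/2},\qquad K=\tilde\Xi(I+\tilde\Xi)^{-1}.$$

Then $0\preceq K\prec I$. Define $K'$ in the same way from an independent copy $\Xi'$. We have $(Y+\Xi)^{-1}=G-G^{1/2}KG^{1/2}$ and

$$(I+\tilde\Xi)^{-1}(I+\tilde\Xi+\tilde\Xi')(I+\tilde\Xi')^{-1}=I-KK'.$$

Consequently,

$$D_\Xi D_{\Xi'}F=\log\det(I-KK'),\qquad \partial_HD_\Xi F=-\operatorname{tr}(K\tilde H),\qquad \partial_H^2F=-\operatorname{tr}\tilde H^2. \tag{4}$$

The function $\Phi$ is a Poisson mixture of terms that grow at most linearly in the number of summands. Their $Z$-derivatives are bounded locally uniformly. So $\Phi$ is smooth, and $\partial_t$ acts as $\mathbb E_\Xi D_\Xi$ inside the expectation.

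Take $Y=Z+S(t)$ and $\bar K=\mathbb E[K\mid Y]$. Given $Y$, the matrices $K$ and $K'$ are independent, so $\mathbb E[\operatorname{tr}KK'\mid Y]=\|\bar K\|_F^2$. Completing the square in (4) gives

$$-(a\,\partial_t+\partial_H)^2\Phi=\mathbb E\|a\bar K+\tilde H\|_F^2+a^2\,\mathbb E\big[-\log\det(I-KK')-\operatorname{tr}KK'\big]. \tag{5}$$

The eigenvalues of $KK'$ lie in $[0,1)$, so both terms are nonnegative. ∎

### B.2 Proof of Theorem 1

Fix $\zeta\ge z$, and define $w\ge z$ by $\zeta=\theta z+(1-\theta)w$. By Theorem 2 with $\Xi=xx^\top$, the function

$$\varphi(s)=\Phi\big(sp,\ (w+s(z-w))I\big)-n\log w,\qquad 0\le s\le1, \tag{6}$$

is concave, and $\varphi(0)=0$. By (2),

$$\bar L_p(z)=\varphi(1)+n\log\frac wz,\qquad \tau\{\bar L_k(\zeta)+n\,\mathrm{kl}(\theta\|\theta z/\zeta)\}=\frac{\varphi(\theta)}\theta+n\log\frac wz. \tag{7}$$

The ratio $\varphi(s)/s$ is nonincreasing. Taking the infimum over $w\ge z$ proves the upper bound and its monotonicity in $k$.

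For the lower bound, let $A\succeq0$ have size $N$, and let $J'$ contain each index independently with probability $\zeta/z<1$. Expansion in principal minors gives $\mathbb E\det(I+A_{J'}/\zeta)=\det(I+A/z)$. Change measure to a set $J$ with inclusion probability $\theta$, and apply Jensen's inequality:

$$L(A;z)\ge\mathbb E\,L(A_J;\zeta)-N\,\mathrm{kl}(\theta\|\zeta/z). \tag{8}$$

Now average over the rows and over $N\sim\mathrm{Poisson}(p)$. Then $|J|$ is Poisson with mean $k$, and the lower bound follows. ∎

### B.3 Proof of Proposition 1

Put $\Lambda=\log(1+R/z_0)$ and $d_j(y)=\operatorname{tr}A_j(yI+A_j)^{-1}$, so that $L(A_j;\zeta)=\int_\zeta^\infty d_j(y)\,dy/y$. Apply the Sherman–Morrison formula to the companion matrix. Adding a row increases $d_j(y)$ by an amount in $[0,R/(y+R)]$. It therefore increases $L(A_j;\zeta)$ by an amount in $[0,\Lambda]$ for $\zeta\ge z_0$.

The Efron–Stein inequality gives $\operatorname{Var}d_j(y)\le\frac j4(R/(y+R))^2$. Integrating in $y$,

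$$\mathbb E\sup_{\zeta\ge z_0}|L(A_j;\zeta)-\mathbb E\,L(A_j;\zeta)|\le\Lambda\sqrt j/2.$$

If $N\sim\mathrm{Poisson}(j)$, then $\mathbb E(N-j)_+=\mathbb E(j-N)_+\le\sqrt j/2$. Hence

$$|\mathbb E\,L(A_j;\zeta)-\bar L_j(\zeta)|\le\Lambda\sqrt j/2. \tag{9}$$

By McDiarmid's inequality, with probability at least $1-\alpha/2$,

$$\sup_{\zeta\ge z_0}|L(A_j;\zeta)-\bar L_j(\zeta)|\le\Lambda\sqrt j\Big(1+\sqrt{\tfrac12\log(2/\alpha)}\Big).$$

Insert this into Theorem 1 for $j=k$ and $j=p$, and use $\tau\sqrt k+\sqrt p\le2p/\sqrt k$. ∎

Under Assumption 1 the mean spectral laws have bounded second moments. Together with (9), this gives $\bar L_k/n\to L(\mu_c;\cdot)$ and $\bar L_p/n\to L(\mu_{\tau c};\cdot)$. Passing to the limit for each fixed $\zeta$, and then minimizing, proves (1). The means converge as well, so $\mu_{\tau c}$ and $\mu_c^{\boxplus\tau}$ have the same mean.

### B.4 Proof of Theorem 3

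The lower bound is (8). For the upper bound, start from the empty set, and let each absent index join $J_s$ at rate $r(s)=2/(1-s)$ for $0\le s<1$. Each index is then present at time $s$ with probability $1-(1-s)^2$. This equals $\theta$ at $s=1/\tau_*$.

Fix $w\ge z$, put $H=(z-w)I$, and define

$$\varphi(s)=\mathbb E\,F\Big(wI+sH+\sum_{i\in J_s}x_ix_i^\top\Big)-n\log w.$$

Write $D_i$ and $K_i$ for the objects of Appendix B.1 with $\Xi=x_ix_i^\top$. Each $K_i$ has rank at most one. With $q_i=\operatorname{tr}K_i$, we have $\operatorname{tr}K_i^2=q_i^2$ and $D_iF=-\log(1-q_i)$.

In the following, sums run over absent indices. We have $\varphi'=\mathbb E[r\sum_iD_iF+\partial_HF]$. When $j$ joins, its own term leaves the sum and every other term changes by $D_jD_iF$. Therefore

$$\varphi''=\mathbb E\Big[(r'-r^2)\sum_iD_iF+r^2\sum_{i\ne j}D_iD_jF+2r\sum_i\partial_HD_iF+\partial_H^2F\Big].$$

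Using (4) and $r'=r^2/2$,

$$\varphi''\le-\mathbb E\Big\|r\sum_iK_i+\tilde H\Big\|_F^2+r^2\,\mathbb E\sum_i\Big(q_i^2+\tfrac12\log(1-q_i)\Big).$$

Integrating $1/(1-q)\ge4q$ gives $-\log(1-q)\ge2q^2$. So $\varphi$ is concave on $[0,1)$. It is continuous at $s=1$, where all rows are present. Hence $\varphi(1)\le\tau_*\varphi(1/\tau_*)$, and we conclude as in (7). ∎

## Appendix C. Sharpness

### C.1 Proof of Theorem 4

We use Loewner's theorem [15]. A $C^1$ function $g$ on $(0,\infty)$ is operator monotone if and only if all its divided-difference matrices $(g[\sigma_i,\sigma_j])$ are positive semidefinite. If in addition $g(0+)$ is finite, then

$$g(x)=g(0+)+bx+\int_{(0,\infty)}\Big(\frac1z-\frac1{z+x}\Big)d\rho(z)$$

for some $b\ge0$ and some positive measure $\rho$.

*(b) implies (a).* Applying the representation to $g=-f'$ and integrating,

$$f(x)=f(0)+f'(0)x-\frac b2x^2+\int\Big(\log\Big(1+\frac xz\Big)-\frac xz\Big)d\rho(z).$$

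The two laws have the same mean, so (1) gives the inequality for each function $\log(1+x/z)-x/z$. Multiplying by $z^2$ and letting $z\to\infty$ gives it for $-x^2/2$. Integration against $\rho$ proves (a).

*(a) implies (b).* Fix distinct points $\sigma_1,\dots,\sigma_r>0$, and put $\sigma_0=0$. Let $\pi$ be the uniform law on these $r+1$ points. Let $\eta$ be a signed measure on them with total mass zero, small enough that $\pi\pm\eta\ge0$. Up to scaling, its weights at $\sigma_1,\dots,\sigma_r$ are arbitrary.

Split $\mathbb R^n$ into two coordinate blocks of equal size, labelled $\pm$. To draw $x$, choose a block uniformly, draw $\sigma$ from the corresponding law $\pi\pm\eta$, and take a uniform vector of length $\sqrt\sigma$ in that block. Assumption 1 holds. By [13], $\mu_c$ is the average of the two laws with free cumulants $c\int\sigma^j\,d(\pi\pm\eta)$. For $c\le1$, the laws $\mu_{\tau c}$ and $\mu_c^{\boxplus\tau}$ are supported in one fixed compact interval.

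For a function $P$, set

$$Q_\eta(P)=\frac12\iint\sigma\sigma'\,P'[\sigma,\sigma']\,d\eta(\sigma)\,d\eta(\sigma').$$

If $\eta_i$ denotes the $i$th moment of $\eta$, then $Q_\eta(x^j)=\frac j2\sum_{i=1}^{j-1}\eta_i\eta_{j-i}$. This is the sum over noncrossing partitions with two blocks in the moment–cumulant formula. As $c\to0$, the $j$th moment of $\mu_c$ is therefore

$$c\pi_j+c^2Q_\pi(x^j)+c^2Q_\eta(x^j)+O(c^3),$$

and its $j$th free cumulant is $c\pi_j+c^2Q_\eta(x^j)+O(c^3)$. For every polynomial $P$ with $P(0)=0$, it follows that

$$
\begin{aligned}
\int P\,d\mu_{\tau c}&=\tau c\int P\,d\pi+\tau^2c^2Q_\pi(P)+\tau^2c^2Q_\eta(P)+O(c^3),\\
\int P\,d\mu_c^{\boxplus\tau}&=\tau c\int P\,d\pi+\tau^2c^2Q_\pi(P)+\tau c^2Q_\eta(P)+O(c^3).
\end{aligned} \tag{10}
$$

We may assume $f(0)=0$. Let $P$ be a polynomial that agrees with $f$ to second order at $\sigma_0,\dots,\sigma_r$, so that $Q_\eta(P)=Q_\eta(f)$. Put $q(x)=\prod_{i=0}^r(x-\sigma_i)$. For each $\epsilon>0$ there is $C_\epsilon$ with $|f-P|\le\epsilon q^2+C_\epsilon q^4$ on the fixed interval. By (10), under either law, $q^2$ has integral $O(c^2)$ and $q^4$ has integral $O(c^3)$. Hence

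$$\int f\,d\mu_c^{\boxplus\tau}-\int f\,d\mu_{\tau c}=-\tau(\tau-1)c^2Q_\eta(f)+o(c^2).$$

So (a) forces $Q_\eta(f)\le0$ for every $\eta$. All divided-difference matrices of $-f'$ are therefore positive semidefinite. ∎

### C.2 Proof of Proposition 2

For $0<b\le a$, let $\beta_b$ be the free binomial law of [3], with S-transform $(1+bu)/(1+au)$. Put $\beta_0=\mathrm{MP}_a$. The explicit formulas in [3] show that all these laws are supported in $[0,4]$.

Take $r\sim k/b$, and fix a typical $r\times n$ standard Gaussian matrix $T$. Let

$$x=\sqrt{\sigma/(rn)}\;T^\top\xi,$$

where $\sigma\sim\beta_b$ and the standard Gaussian vector $\xi\in\mathbb R^r$ are independent. For $b=0$, take $x=\sqrt{\sigma/n}\,\xi$ with $\xi\in\mathbb R^n$. By asymptotic freeness [17], the Gram matrix of $tk$ rows has a limiting law with S-transform

$$\frac{1+bu}{(1+au)(1+tbu)(1+tcu)}.$$

At $t=1$ this is the S-transform of $\nu$, for every $b$. Now take $t=\tau$. For $b=0$ the law is $\mathrm{MP}_a\boxtimes\mathrm{MP}_{\tau c}$, which is the DD prediction. For $b=a$ the Gram matrix is orthogonally invariant, and its law $\mathrm{MP}_{\tau a}\boxtimes\mathrm{MP}_{\tau c}$ is the FD prediction. These two laws have different variances, $a+\tau c$ and $\tau a+\tau c$.

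The target laws have uniformly bounded supports, and their moments are continuous in $b$. So their value of $L(\cdot\,;z)$ is continuous in $b$. Lemma 1 and the intermediate value theorem complete the proof. ∎

## Appendix D. The Error of Deformed Decompression

### D.1 Proof of Theorem 5

Let $\varphi$ be the function (6), and put $\kappa=-\varphi''\ge0$. Since $\varphi'(0)=p\,\mathbb E\log(1+|x|^2/w)+n(z-w)/w$, we have

$$\delta(\zeta,w)=\theta\varphi'(0)-\varphi(\theta)=\int_0^\theta(\theta-s)\kappa(s)\,ds. \tag{11}$$

By (7), the left side in the theorem is

$$\tau\varphi(\theta)-\varphi(1)=\int_0^1\min\{(\tau-1)s,\,1-s\}\,\kappa(s)\,ds. \tag{12}$$

Write $\mathcal P=\mathcal P(w)$. We will find $C$ and $s_0\in(0,1)$, depending only on $B$, such that

$$\kappa\le C\mathcal P\ \text{ on }[0,1],\qquad \kappa\ge\mathcal P/C\ \text{ on }[0,s_0]. \tag{13}$$

Then (11) gives $\delta\asymp\theta^2\mathcal P$. The weight in (12) lies between $(1-\theta)s(1-s)$ and $1-\theta$, so (12) is $\asymp(1-\theta)\mathcal P$. Since $\tau(\tau-1)\theta^2=1-\theta$, both comparisons follow.

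**Setup.** Rescale so that $w=1$, and put $h=1-z$. Let $\lambda$ be $p$ times the law of $x$. All integrals over vectors below are against $\lambda$. Let points $y$ arrive with intensity $\lambda\otimes ds$, and let $S_s$ be the sum of $yy^\top$ over arrivals up to time $s$. Put

$$G=\big((1-sh)I+S_s\big)^{-1},\quad g_{uv}=u^\top Gv,\quad r_u=g_{uu}-|u|^2,\quad M_s=\int\frac{uu^\top}{1+g_{uu}}-hI.$$

We have $|u|^2\le B$, $\int uu^\top\preceq BI$ and $\|G\|\le1+B$. Hence

$$|g_{uv}|\le C,\qquad\int g_{uy}^2\,d\lambda(y)\le C. \tag{14}$$

Define $U(s)=\mathbb E\int r_u^2$ and $V(s)=\mathbb E\iint g_{uv}^4$. Then $U(0)=0$ and $\mathcal P=\|M_0\|_F^2+V(0)$.

In (5), the matrix $KK'$ now has at most one nonzero eigenvalue, namely $g_{uv}^2/((1+g_{uu})(1+g_{vv}))$. It is bounded away from one, since $g_{uv}^2\le g_{uu}g_{vv}$. On such a range, $-\log(1-e)-e\asymp e^2$. Therefore

$$\kappa(s)\asymp\mathbb E\|G^{1/2}M_sG^{1/2}\|_F^2+V(s). \tag{15}$$

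Also, $M_s-M_0=\int e_u\,uu^\top$ with $|e_u|\le|r_u|$. So

$$\|M_s-M_0\|_F^2=\iint e_ue_v\langle u,v\rangle^2\le\iint e_u^2\langle u,v\rangle^2\le B^2\int r_u^2. \tag{16}$$

**Evolution.** Between arrivals, $G'=hG^2$. An arrival $y$ changes $g_{uv}$ by

$$\Delta^y_{uv}=-\frac{g_{uy}g_{yv}}{1+g_{yy}}.$$

The mean drift of $g_{uv}$ is therefore $b_{uv}=-u^\top GM_sGv$. Both $\int b_{uu}^2$ and $\iint b_{uv}^2$ are at most $B^2\|GM_sG\|_F^2$. By (16), their expectations are at most $C(\mathcal P+U)$.

The measure $\lambda$ is finite and all the functionals are bounded, so Dynkin's formula applies. It gives

$$U'=\mathbb E\Big[2\int r_ub_{uu}+\iint(\Delta_{uu}^y)^2\Big],$$

$$|V'|\le\mathbb E\Big[4\iint|g_{uv}|^3|b_{uv}|+C\iiint\big(g_{uv}^2g_{uy}^2g_{yv}^2+g_{uy}^4g_{yv}^4\big)\Big].$$

By Cauchy–Schwarz and (14), the drift terms contribute at most $C(\mathcal P+U+V)$. The jump term in $U'$ contributes at most $V$. For the triple integral, use

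$$g_{uv}^2g_{uy}^2g_{yv}^2+g_{uy}^4g_{yv}^4\le C\,(g_{uv}^4+g_{uy}^4)\,g_{yv}^2, \tag{17}$$

and integrate out the last factor by (14). This gives at most $CV$.

Thus $|U'|+|V'|\le C(\mathcal P+U+V)$. By Grönwall's inequality,

$$U(s)\le Cs\mathcal P,\qquad|V(s)-V(0)|\le Cs\mathcal P\qquad(0\le s\le1). \tag{18}$$

Together with (15) and (16), this proves the upper bound in (13).

**Lower Bound.** Let $Y=G^{-1}$. Since

$$\mathbb ES_s^2=s\int|u|^2uu^\top+\Big(s\int uu^\top\Big)^2\preceq2B^2I,$$

we have $\mathbb EY^2\preceq CI$. The matrix $M_0$ is deterministic, so

$$\mathbb E\|Y^{1/2}M_0Y^{1/2}\|_F^2\le\mathbb E\operatorname{tr}(Y^2M_0^2)\le C\|M_0\|_F^2.$$

Apply Cauchy–Schwarz to the identity

$$\|M_0\|_F^2=\mathbb E\operatorname{tr}\big(G^{1/2}M_0G^{1/2}\cdot Y^{1/2}M_0Y^{1/2}\big).$$

This yields $\mathbb E\|G^{1/2}M_0G^{1/2}\|_F^2\ge\|M_0\|_F^2/C$. By (15), (16) and (18),

$$\kappa(s)\ge C^{-1}\big(\|M_0\|_F^2+V(s)\big)-CU(s)\ge(C^{-1}-C's)\,\mathcal P.$$

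This proves (13).

**Location of the Minimizer.** Return to the original scaling, and let $\mu$ be the mean companion law of a Poisson$(k)$ sample. By Lemma 1, the minimizer has $w=1/m_\mu(\zeta)$. Hence $\theta(w-z)=w-\zeta$ lies between $0$ and $\int x\,d\mu\le\theta Bz$. So $z\le w\le(1+B)z$. ∎

### D.2 Proof of Corollary 1

We have $\sqrt x=\frac1{2\pi}\int_0^\infty\log(1+x/z)\,z^{-1/2}dz$. So (b) holds if and only if (1) is an equality for all $z$, which is (a).

Let $\delta_\infty=\lim\delta/n$. By Theorem 2, applied on the segment from $(0,wI)$ to $(k,\zeta I)$, we have $\delta_\infty(\zeta,w)\ge0$ for all $\zeta,w>0$. Direct differentiation gives

$$\partial_\zeta\delta_\infty=\frac1w-m(\zeta),\qquad w^2\,\partial_w\delta_\infty=w-\zeta-c\int\frac{\sigma\,d\nu_{\rm diag}(\sigma)}{1+\sigma/w}.$$

By Theorem 5 and Lemma 1, (a) holds if and only if $\delta_\infty(\zeta,1/m(\zeta))=0$ on the half-line $\{\zeta_*(z):z>0\}$.

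If (a) holds, then $w=1/m(\zeta)$ minimizes $\delta_\infty(\zeta,\cdot)$ for these $\zeta$, so $\partial_w\delta_\infty=0$ there. This is (c) on a half-line, and it extends to all $\zeta>0$ by analyticity.

Conversely, under (c) both partial derivatives vanish along the curve $w=1/m(\zeta)$. So $\delta_\infty$ is constant on that curve. It tends to zero as $\zeta\to\infty$, because $w-\zeta$ stays bounded. This proves (a). ∎

## Appendix E. The Error of Free Decompression

### E.1 Proof of Theorem 6

Delete each index independently at rate one, and let $J_s$ be the set of survivors. At time $T=\log\tau$, this set has the law of $J$. Define

$$a_s=\tau we^{-s},\qquad z_s=\zeta+a_s-w,\qquad g=g(s)=a_s(z_sI+A_{J_s})^{-1}.$$

Then $g(0)$ and $g(T)$ are the two matrices in the theorem. On $[0,T]$ we have $\zeta\le z_s\le a_s\le z_s+B$. With $\gamma=1+B/\zeta$, it follows that

$$\|g\|\le\gamma,\qquad g_{ii}\ge\frac{a_s}{z_s+A_{ii}}\ge\frac1\gamma.$$

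Between deletions, $g'=g^2-g$. By the Schur complement formula, deleting $j$ replaces $g_{il}$ by $g_{il}-g_{ij}g_{jl}/g_{jj}$ and divides $\det g$ by $g_{jj}$. With sums over survivors,

$$\frac d{ds}\mathbb E\log\det g=\mathbb E\sum_i(g_{ii}-1-\log g_{ii}).$$

Let $\mathcal E$ be the left side in the theorem. Substituting the definitions shows that $\mathcal E=\mathbb E\log\det g(T)-\log\det g(0)$. Put

$$U(s)=\mathbb E\sum_i(g_{ii}-1)^2,\qquad V(s)=\mathbb E\sum_{i\ne l}|g_{il}|^4.$$

Since $g_{ii}\in[1/\gamma,\gamma]$,

$$\mathcal E\asymp\int_0^TU(s)\,ds. \tag{19}$$

Let $b=g\,\operatorname{diag}(1-1/g_{jj})\,g$, so that $\mathbb E\|b\|_F^2\le\gamma^6U$. While $i$ survives, the mean drift of $g_{ii}$ is $b_{ii}$. While $i\ne l$ both survive, the mean drift of $g_{il}$ is $b_{il}+g_{il}$. Accounting also for the terms lost at a deletion, Dynkin's formula gives

$$U'=-U+2\,\mathbb E\sum_i(g_{ii}-1)b_{ii}+\mathbb E\sum_{i\ne j}\frac{|g_{ij}|^4}{g_{jj}^2},$$

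$$|V'|\le2V+4\,\mathbb E\sum_{i\ne l}|g_{il}|^3|b_{il}|+C\,\mathbb E\sum_{i,j,l\text{ distinct}}\big(|g_{il}g_{ij}g_{jl}|^2+|g_{ij}g_{jl}|^4\big).$$

Bound the drift terms by Cauchy–Schwarz. Bound the triple sum as in (17), using $\sum_j|g_{jl}|^2\le\gamma^2$. We obtain

$$|U'|+|V'|\le C(U+V),\qquad V\le C(U'+CU). \tag{20}$$

Apply Grönwall's inequality to the first bound, forward and backward in time. All values of $U+V$ on $[0,T]$ are then comparable. This proves the second comparison in the theorem. With (19), it also gives $\mathcal E\le C\,(U+V)(0)$.

For the reverse inequality, multiply the second bound in (20) by $\chi(s)=s(T-s)$ and integrate by parts. Since $\chi$ vanishes at both ends,

$$(U+V)(0)\le C\int_0^T\chi\,(U+V)\,ds\le C'\int_0^TU\,ds\le C''\mathcal E.$$

Next, the function maximized in $\mathrm{FD}_\tau[\mathbb E\,L(A_J;\cdot)](z)$ has derivative

$$\mathbb E\operatorname{tr}(\zeta I+A_J)^{-1}-\frac{(1-\theta)p}{z-\zeta}.$$

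This is decreasing in $\zeta$ and vanishes for the stated choice of $w$. That choice lies in $[\zeta,\zeta+B]$, because each diagonal entry of the resolvent lies in $[1/(\zeta+B),1/\zeta]$. ∎

It remains to justify the bound on the standard deviation stated after the theorem. Deleting one index removes a row and a column of $g$, and subtracts from the rest a matrix $vv^*$ with $|v|\le C$. The diagonal part of $\mathcal W(g)$ changes by $O(1+|v|^2)$. The off-diagonal part changes by

$$O\Big(1+\sum_{i,l}|g_{il}|^3|v_i||v_l|+|v|^8\Big)=O(1),$$

since the row sums of $|g_{il}|^3$ are bounded. The Efron–Stein inequality now gives variance $O(\theta p)$.

### E.2 Proof of Corollary 2

All the spectral laws involved have mean at most $B$. So the normalized log-determinants converge, and for fixed $\zeta$ and $w$,

$$\mathcal E/p\ \to\ L(\nu';z)-\theta L(\nu;\zeta)+\mathrm{kl}(\theta\|\zeta/z). \tag{21}$$

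*(a) implies (b).* Take $w=1/m_\nu(\zeta)\in[\zeta,\zeta+B]$. The limit (21) is zero by Lemma 1(b), and Theorem 6 gives (b).

*(b) implies (c).* With the same $w$, Theorem 6 gives $\mathcal W(\tau w(zI+A)^{-1})=o(p)$ for all $z$ in a half-line. For $f\in C_0[0,\infty)$, consider the seminorm

$$N_p(f)=\Big(\frac1p\sum_i\Big|f(A)_{ii}-\frac1p\operatorname{tr}f(A)\Big|^2\Big)^{1/2}+\Big(\frac1p\sum_{i\ne j}|f(A)_{ij}|^4\Big)^{1/4}\le2\|f\|_\infty .$$

The functions with $N_p(f)\to0$ form a closed subspace, which contains $1/(z+x)$ for all $z$ in a half-line. These resolvents have dense span, because a finite signed measure that annihilates them has zero Stieltjes transform. So $N_p(f)\to0$ for every $f$, which gives (c).

*(c) implies (a).* For large $z$, take $\tau w=1/m_{\nu'}(z)$ and $\zeta=z-(\tau-1)w$. Then $w-\zeta=\tau w-z\in[0,B]$ and $\zeta\ge\theta z-B>0$. By Theorem 6, the limit (21) is zero. This $z$ is also the minimizer on the right side of (3). Hence $L(\nu;\zeta)=L(\nu'^{[\theta]};\zeta)$ for all $\zeta$ in a half-line, and the two laws coincide. ∎
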